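\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\title{Reverse Speed Limits for Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermodynamics gives a lower bound $T_{\rm SL}$ on the time $T$ needed to train a neural network. Seroussi, Alemi, Helias and Ringel found that $T/T_{\rm SL}=O(1)$ for gradient flow on the squared loss, provided the Neural Tangent Kernel (NTK) is frozen and the spectrum and residue follow suitable power laws. We prove a reverse speed limit that needs none of these assumptions. It allows any convex loss on the outputs, finite learning rates, and a kernel that moves arbitrarily within a factor $\kappa$. In continuous time it gives a necessary and sufficient condition for optimality. For power laws with spectral exponent $0<s<1$, the worst value of $T/T_{\rm SL}$ has order exactly $\kappa^{(1+s)/(2s)}$. We then let the kernel grow with the weights, as it does in networks of depth $L$ in the rich regime, and find that training is optimal exactly when $s(L-1)<1$. This applies at every width to classes of deep linear and leaky ReLU networks. For linearized networks, optimality also extends to finite temperature.
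\end{abstract}

\section{Introduction}
A process that moves a system over a given Wasserstein distance, with a given production of entropy, cannot take less than a certain time $T_{\rm SL}$ \cite{BB,NI,VS}. Seroussi, Alemi, Helias and Ringel \cite{SAHR} asked how close the training of a neural network comes to this limit. Their main result concerns gradient flow on the squared loss with a constant NTK \cite{JGH}. Let the kernel have eigenvalues $\lambda_k=k^{-\alpha}$, let the initial residue have components $\Delta_k^2=k^{-\delta}$, and put $s=(1-\delta)/\alpha$. Then $T/T_{\rm SL}=O(1)$ for $0<s<1$, while the ratio diverges for $-1<s<0$. The derivation solves the linear dynamics mode by mode. Their experiments suggest that optimality survives when the kernel changes, and they pose feature learning and finite learning rates as open directions.

Later work has given further speed limits for learning \cite{Oka,KD} and has studied the irreversibility of discrete algorithms \cite{ZRLC}. Upper bounds are known for the length of the training path \cite{OS,GBR}, but in general they grow with the dimension or the condition number, which here is $n^\alpha$ for $n$ samples. The effect of a growing kernel on the decay exponent of the loss is studied in \cite{BAP,WKT}. We know of no earlier upper bound on $T/T_{\rm SL}$ that is uniform in $n$ and allows the kernel to change substantially.

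We obtain the following results.
\begin{itemize}
\item A reverse speed limit holds for any convex loss, any spectrum, a moving kernel and finite learning rates. In continuous time, training is optimal if and only if one function of the task satisfies a doubling condition (Theorem~\ref{thm:rev}).
\item The whole optimal regime $0<s<1$ of \cite{SAHR} survives a change of the kernel by any fixed factor $\kappa$. The cost is at most of order $\kappa^{(1+s)/(2s)}$, and this order is attained (Theorem~\ref{thm:power}).
\item When the kernel grows with the weights as in a network of depth $L$, we determine $T/T_{\rm SL}$ up to constants at every initialization scale. A new transition appears at $s=1/(L-1)$, and a warm start removes it (Theorem~\ref{thm:depth}). We verify the hypotheses for finite networks with all layers trained (Proposition~\ref{prop:nets}).
\item Langevin training of a linearized network is optimal up to its relaxation time (Theorem~\ref{thm:lang}).
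\end{itemize}

\section{Reversing the speed limit}
Let $f(\theta)\in\R^n$ be the outputs of a network on the training set, $J$ their Jacobian, and $\Theta=JJ^\T$ the NTK. The loss is $\cL(\theta)=\ell(f(\theta))$, where $\ell$ is convex and continuously differentiable. The function $\cL$ need not be convex. As in the NTK analysis of \cite{SAHR}, training starts from fixed weights $\theta(0)$, with outputs $f_0$.

\subsection{Entropy production and inefficiency}
We treat gradient flow, $\dot\theta=-\nabla\cL$, and gradient descent, $\theta_{k+1}=\theta_k-\eta_k\nabla\cL(\theta_k)$. For gradient descent, time is the sum of the learning rates used so far, and we assume that for some $\eps\in(0,1]$
\begin{equation}\label{eq:descent}
\cL(\theta_k)-\cL(\theta_{k+1})\ge\eps\,\eta_k|\nabla\cL(\theta_k)|^2 .
\end{equation}
This holds whenever $\eta_k\le2(1-\eps)/h$, where $h$ bounds the Hessian along the step. Any fixed fraction of the stability threshold $2/h$ is therefore allowed. For gradient flow we set $\eps=1$.

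Write $u(t)$ for the drop in loss, $D(t)=|\theta(t)-\theta(0)|$ for the displacement, and $\Lambda(t)$ for the length of the path. We assume $u(t)>0$ for $t>0$. In the notation of \cite{SAHR}, $u=\beta^{-1}R$ is the entropy production and $D^2=\mathcal W_2$, so that $T_{\rm SL}=D^2/u$. The Cauchy--Schwarz inequality gives $\Lambda^2\le Tu/\eps$. Hence the \emph{inefficiency} satisfies
\begin{equation}\label{eq:SL}
\cI(T):=\frac{T}{T_{\rm SL}}=\frac{Tu}{D^2}\ \ge\ \eps\Big(\frac{\Lambda}{D}\Big)^2\ \ge\ \eps .
\end{equation}
This is the speed limit. An upper bound on $\cI$ also bounds the ratio of path length to displacement.

\subsection{A two-sided bound}
Fix a positive definite reference kernel $K$ and put $x(t)=K^{-1/2}(f(\theta(t))-f_0)$. A run has \emph{distortion at most} $\kappa\ge1$ if
\begin{equation}\label{eq:dist}
\Theta(\theta(t))\succeq K\quad\text{and}\quad |x(t)|\le\sqrt\kappa\,D(t)\qquad(t\le T).
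\end{equation}
The second condition holds if $\Theta\preceq\kappa K$ on the segment from $\theta(0)$ to $\theta(t)$. The kernel need not commute with $K$, and it may change at any rate. A frozen kernel has $\kappa=1$.

The task enters through its \emph{profile}
\begin{equation}
\psi(r)=\max_{|x|\le r}U(x),\qquad U(x)=\ell(f_0)-\ell(f_0+K^{1/2}x).
\end{equation}
This is the largest drop in loss that the linear model with kernel $K$ can achieve within distance $r$. It is nondecreasing and concave, and is a form of the approximation error function of learning theory \cite{SZ}.

We also allow Langevin dynamics, $d\theta=-\nabla V\,dt+\sqrt{2/\beta}\,d\mathcal B$, with $V$ smooth and strongly convex. Let $\pi_t$ be the law of the weights, $W$ the Wasserstein-2 distance, and $F(\pi)=\int V d\pi+\beta^{-1}\int\pi\ln\pi$ the free energy. Assume that $\pi_0$ has finite second moment and finite free energy. In this case we put $\kappa=\eps=1$, let $\Lambda$ be the Wasserstein length, and set
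\[
u=F(\pi_0)-F(\pi_t),\quad D=W(\pi_0,\pi_t),\quad \psi(r)=\sup_{W(\pi_0,\pi)\le r}\big[F(\pi_0)-F(\pi)\big].
\]

\begin{theorem}[Reverse speed limit]\label{thm:rev}
Consider gradient flow or gradient descent with distortion at most $\kappa$, or Langevin dynamics as above. Put $S=\sqrt{\kappa Tu/\eps}$ and $H=1+2\sqrt\kappa/\eps$. At time $T$,
\begin{equation}\label{eq:rev}
\boxed{\,u\le\psi(\sqrt\kappa\,D)\le\psi(S)\le Hu\,}.
\end{equation}
For $Q>1$, consider the doubling condition
\begin{equation}\label{eq:doubling}
\psi(r/Q)\le\tfrac12\psi(r)\qquad\text{for all }0<r\le S .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:doubling} holds, then $\cI(t)\le(2H)^{2\log_2Q}$ for all $0<t\le T$.
\item[(b)] In continuous time, if $\cI(t)\le C$ for all $0<t\le T$, then \eqref{eq:doubling} holds with $Q$ depending only on $C$ and $\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rev}. It uses convexity in the outputs in place of convexity in the weights, an idea known in optimization as hidden convexity \cite{FHH}.

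\subsubsection{Implications for training}
The speed limit says that $\sqrt\kappa D\le S$. By \eqref{eq:rev}, the profile takes comparable values at these two radii. Training can thus be inefficient only where the profile is nearly flat over many scales. Since $\psi$ depends only on $K$, $\ell$ and $f_0$, uniform optimality of gradient flow over a range of $S$ is shared by all models of bounded distortion. It holds for one of them exactly when it holds for the linear model.

The usual lazy-training condition $\|J-J(\theta(0))\|\le\frac12\sqrt{\lambda_{\min}(\Theta(\theta(0)))}$, on a ball containing the run, gives $\kappa=9$ with $K=\Theta(\theta(0))/4$. Bounded distortion can also hold at all weights. Let $X$ have the inputs as rows, and suppose that $G=XX^\T$ satisfies
\begin{equation}\label{eq:gram}
G_0\preceq G\preceq\chi G_0\qquad\text{for a positive diagonal matrix }G_0 .
\end{equation}
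This asks that the input directions be well conditioned and leaves their norms free. Take a two-layer network with a fixed unit readout vector $v$ and a smooth activation with slope in $[a,1]$, $a>0$. Its kernel is $\sum_jv_j^2S_jGS_j$, where $S_j$ is the diagonal matrix of slopes of neuron $j$. Hence $K=a^2G_0$ gives $\kappa=\chi/a^2$, at any width and from any initialization.

\section{Case studies}
We write $\lesssim$ and $\asymp$ for bounds up to constants. The constants may depend on the exponents and on the constants implicit in the hypotheses. They never depend on $n$, the number of weights, or time. The setting of \cite{SAHR} is
\begin{equation}\label{eq:PL}
\ell(f)=\tfrac12|f-y|^2,\qquad\lambda_k\asymp k^{-\alpha},\qquad\Delta_k^2\asymp k^{-\delta}\qquad(1\le k\le n),
\end{equation}
where $\alpha>0$, the $\lambda_k$ are the eigenvalues of $K$, and the $\Delta_k$ are the components of $f_0-y$ in its eigenbasis. Recall that $s=(1-\delta)/\alpha$.

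Our upper bounds need less. For $0<p\le1$ let $\psi_p(r)=\min(r,r^p)$. We say that the profile has \emph{exponent $p$ up to time} $T_*\ge1$ if
\begin{equation}\label{eq:P}
\psi(r)\lesssim\psi_p(r)\ \text{ for all }r,\qquad\psi(r)\gtrsim\psi_p(r)\ \text{ for }r\le T_*^{1/(2-p)} .
\end{equation}
Because $\psi$ is nondecreasing, multiplying $T_*$ by a constant changes only the implicit constants. For $0<s<1$, Lemma~\ref{lem:profile} shows that \eqref{eq:PL} implies \eqref{eq:P} with
\[
p=\frac{2s}{1+s},\qquad T_*=n^\alpha\asymp\lambda_n^{-1}.
\]
This $T_*$ is the training time considered in \cite{SAHR}.

\subsection{Power laws with a moving kernel}
\begin{theorem}\label{thm:power}
In (a) and (b) the constants are independent of $\kappa$ and $\eps$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:P}, every run as in Theorem~\ref{thm:rev} with $\kappa T/\eps\lesssim T_*$ has $\cI(T)\lesssim(\kappa/\eps^2)^{1/p}$. In particular, under \eqref{eq:PL} with $0<s<1$,
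\begin{equation}
\boxed{\,T/T_{\rm SL}\lesssim(\kappa/\eps^2)^{(1+s)/(2s)}\,}.
\end{equation}
\item[(b)] Assume \eqref{eq:PL} with $0<s<1$, and fix $\kappa\ge1$ and $T_0>0$. For all large $n$ there is a smooth model with $\Theta\preceq\kappa K$ at all weights, and a time $T\in[T_0,n^\alpha/\kappa]$, such that gradient flow has distortion at most $\kappa$ and
\[
\cI(T)\ge(\Lambda/D)^2\gtrsim\kappa^{(1+s)/(2s)} .
\]
\item[(c)] Assume \eqref{eq:PL} with $s\le0$, and fix $\kappa$. Then $\sup_{t\le T}\cI(t)\to\infty$ as $T\to\infty$, uniformly over $n$ and over all gradient flows of distortion at most $\kappa$.
\end{enumerate}
\end{theorem}

The case $\kappa=\eps=1$ of (a) is the optimality result of \cite{SAHR}. The exponent $(1+s)/(2s)$ exceeds one, so a moving kernel can cost more than the factor $\kappa$ by which it changes the rate of learning. In the worst case the weights make a long excursion almost along a level set of the loss and then return. See Appendix~\ref{app:power}.

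\subsection{Deep networks in the rich regime}
In a homogeneous network with $L$ layers of size $w$, the kernel scales as $w^{2L-2}$. When the weights grow far beyond their initial size $\sigma>0$, the distortion is unbounded. We therefore assume instead that there are a continuous function $w(t)$ and a constant $B\ge1$ such that, along the run,
\begin{gather}
w^{2L-2}K\preceq\Theta\preceq Bw^{2L-2}K,\label{eq:G1}\\
\sigma/B\le w\le B(\sigma+D),\qquad|x|\le Bw^{L-1}\min(w,D).\label{eq:G2}
\end{gather}
As in \cite{ABP,BAP}, we absorb the scale of the kernel into a clock $\tau$. Define
\[
\tau=\int_0^Tw^{2L-2}dt,\qquad\varrho(\tau)=\min\big(\tau,\tau^{1/(2-p)}\big),\qquad\omega(\tau)=\big(\sigma^L+\varrho(\tau)\big)^{1/L}.
\]

\begin{theorem}\label{thm:depth}
Let gradient flow satisfy \eqref{eq:P}, \eqref{eq:G1} and \eqref{eq:G2}, and let $\tau\lesssim T_*$. With constants that may depend on $B$ and $L$ but not on $\sigma$, we have $w(T)\asymp\omega(\tau)$, $\Lambda(T)\asymp D(T)$, and
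\begin{equation}\label{eq:depth}
\boxed{\,\frac{T}{T_{\rm SL}}\asymp\frac1\tau\int_0^\tau\Big(\frac{\omega(\tau)}{\omega(\xi)}\Big)^{2L-2}d\xi\,}.
\end{equation}
Moreover, there is a constant $c\in(0,1)$ such that the part of the run between clock times $c\tau$ and $\tau$, taken as a run of its own, has inefficiency $O(1)$.
\end{theorem}

Under \eqref{eq:PL} with $0<s<1$ and $\sigma=1$, we have $\omega(\xi)^{2L-2}\asymp(1+\xi)^{(1+s)(L-1)/L}$. For $2\le\tau\lesssim n^\alpha$, formula \eqref{eq:depth} becomes
\begin{equation}\label{eq:phases}
\frac{T}{T_{\rm SL}}\asymp
\begin{cases}
1,&s(L-1)<1,\\
\ln\tau,&s(L-1)=1,\\
\tau^{(s(L-1)-1)/L},&s(L-1)>1.
\end{cases}
\end{equation}
With two layers the whole optimal regime survives, although by $\tau\asymp n^\alpha$ the kernel has grown by a power of $n$. With three or more layers the optimal regime shrinks. The length of the path stays comparable to the displacement in every case. The inefficiency comes from the time spent while the weights are still small, which is why a warm start removes it.

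Formula \eqref{eq:depth} also covers small initializations. For $L=2$ and $\sigma\le1\le\tau$ it gives $\cI\asymp1+\tau^{-(1-s)/2}\ln(1/\sigma)$.

\medskip\noindent{\bf Finite networks.} Consider the network with preactivations $Z_1=XW_1^\T$ and $Z_i=\phi(Z_{i-1})W_i^\T$, and with scalar outputs $f=Z_L$. Here $L\ge2$, $\phi(z)=\max(z,az)$ with $0<a\le1$, and all layers are trained. Gradient flow means any absolutely continuous solution of $\dot\theta=-J^\T\nabla\ell$, where $J$ is computed by backpropagation with any slope in $[a,1]$ at a kink. Then \eqref{eq:G1} is understood for almost every $t$.

\begin{proposition}\label{prop:nets}
Let $\|W_1(0)\|_F\le\sigma/2$. Conditions \eqref{eq:G1} and \eqref{eq:G2} hold throughout training, with $w=\|W_L\|_F$, in each of the following cases.
\begin{enumerate}
\item[(a)] Leaky ReLU networks. The data satisfy \eqref{eq:gram}. The first hidden layer has any width, any further hidden layers have width one, and $\|W_i(0)\|_F=\sigma$ for $i\ge2$. Here $K=a^{2L-2}G_0$ and $B=B(a,\chi,L)$.
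\item[(b)] Deep linear networks ($a=1$). The matrix $G$ is invertible and the hidden layers have any common width. Each $W_i(0)/\sigma$ with $1<i<L$ is orthogonal, and $\|W_L(0)\|_F=\sigma$. Here $K=G$ and $B=B(L)$.
\end{enumerate}
\end{proposition}

For $L=2$, case (a) is the ordinary two-layer network of arbitrary width. For all these networks, \eqref{eq:phases} rests only on assumptions about the data and the initialization. The proofs are in Appendix~\ref{app:depth}.

\subsection{Langevin dynamics}
Take a linearized network $f(\theta)=f_0+J\theta$ with $K=JJ^\T$, and let $V=\cL+\gamma|\theta|^2/2$ with $0<\gamma\le1$. As in \cite{SAHR}, start from the equilibrium without the loss, $\pi_0=\mathcal N(0,I/(\beta\gamma))$.

\begin{theorem}\label{thm:lang}
Assume \eqref{eq:PL} with $0<s<1$, and $\lambda_k/(\beta\gamma)\lesssim\Delta_k^2$ for all $k$. Then $T/T_{\rm SL}\asymp1$ for all $0<T\lesssim(\lambda_n+\gamma)^{-1}$, uniformly in $\beta$ and $\gamma$.
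\end{theorem}

The second assumption says that the initial fluctuations of the outputs do not dominate the mean residue. It holds if $\alpha\ge\delta$ and the prior variance is $O(1)$. The proof is in Appendix~\ref{app:lang}.

\section{Discussion}
The optimality found in \cite{SAHR} is a property of the profile of the task. It does not require linear dynamics or a vanishing learning rate. A bounded change of the kernel costs a constant, whose order we have determined. The unbounded growth of the kernel in deep networks can destroy optimality, and does so exactly when $s(L-1)\ge1$.

We have not verified the kernel hypotheses for general deep nonlinear networks on general data. For a given run, \eqref{eq:dist} can be checked from recorded weights, outputs and kernels. The dependence on $\eps$ in Theorem~\ref{thm:power} may not be sharp, and part (c) gives no rate. It would also be useful to extend Theorem~\ref{thm:depth} to discrete steps and Theorem~\ref{thm:lang} to nonlinear networks.

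\appendix

\section{Derivation of the reverse speed limit}\label{app:rev}
Throughout the appendices, $g=\nabla U(x)=-K^{1/2}\nabla\ell$.

\subsection{The two-sided bound}
The first inequality of \eqref{eq:rev} holds because $u=U(x(T))$ and $|x(T)|\le\sqrt\kappa D$. The second follows from \eqref{eq:SL}.

For the third, note that $U(x')\le U(x)+\langle\nabla U(x),x'-x\rangle$ by concavity. Therefore
\begin{equation}\label{eq:key}
|x|\le S\ \text{ and }\ U(x)\le u\quad\Longrightarrow\quad\psi(S)\le u+2S|\nabla U(x)| .
\end{equation}
Every point of the run satisfies the premise, since the loss is nonincreasing and $|x(t)|\le\sqrt\kappa\Lambda(T)\le S$. The time average of $|\nabla\cL|^2$ is at most $u/(\eps T)$, by \eqref{eq:descent} or by $\dot u=|\nabla\cL|^2$. Also $|\nabla\cL|^2=\nabla\ell^\T\Theta\nabla\ell\ge|g|^2$. So $|g|^2\le u/(\eps T)$ at some point of the run. Applying \eqref{eq:key} there gives
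\[
\psi(S)\le u+2\sqrt{\kappa Tu/\eps}\,\sqrt{u/(\eps T)}=Hu .
\]

For Langevin dynamics we use the following facts about Wasserstein gradient flows of displacement convex functionals \cite[Sections 2.4 and 11.2]{AGS}. The curve $\pi_t$ and the function $u$ are absolutely continuous. For almost every $t$, the metric speed $v(t)$ satisfies $\dot u=v^2$ and
\[
F(\pi_t)-F(\pi)\le v(t)\,W(\pi_t,\pi)\quad\text{for all }\pi\text{ with finite second moment}.
\]
In particular $D(t)\le\Lambda(T)\le S$ for $t\le T$, which gives the first two inequalities. Choose such a $t$ with $v(t)^2\le u(T)/T$. If $W(\pi_0,\pi)\le S$, then $F(\pi_0)-F(\pi)\le u(T)+2Sv(t)\le3u(T)$.

\subsection{The doubling condition}
(a) Let $j=\lfloor\log_2H\rfloor+1$. By \eqref{eq:doubling} and \eqref{eq:rev},
\[
\psi(S/Q^j)\le2^{-j}Hu<u\le\psi(\sqrt\kappa D).
\]
Thus $\sqrt\kappa D>S/Q^j$, and $\cI(T)=\eps S^2/(\kappa D^2)\le Q^{2j}\le(2H)^{2\log_2Q}$. The same argument applies at earlier times, since $S(t)=\sqrt{\kappa tu(t)/\eps}$ is increasing.

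(b) Put $\zeta=1/(4C)\le1/4$. Split the path at time $\zeta t$ and apply Cauchy--Schwarz to each part:
\[
2\sqrt{\zeta t\,u(t)}\le D(t)\le\sqrt{\zeta t\,u(t)}+\sqrt{t\,[u(t)-u(\zeta t)]}.
\]
Hence $u(\zeta t)\le(1-\zeta)u(t)$ for all $t\le T$. Fix $j$ with $(1-\zeta)^j\le1/(2H)$. By continuity there is $t'\in[\zeta^jt,t]$ with $u(t')=u(t)/(2H)$. Then $S(t')\ge S(t)/Q$ for $Q=\sqrt{2H\zeta^{-j}}$. Using \eqref{eq:rev} at times $t'$ and $t$,
\[
\psi(S(t)/Q)\le\psi(S(t'))\le Hu(t')=\tfrac12u(t)\le\tfrac12\psi(S(t)).
\]
Finally, $S(t)$ takes every value in $(0,S(T)]$.\qed

\section{Derivation of the power-law results}\label{app:power}

\subsection{The profile}
\begin{lemma}\label{lem:profile}
For $0<s<1$, \eqref{eq:PL} implies \eqref{eq:P} with $p=2s/(1+s)$ and $T_*=n^\alpha$.
\end{lemma}
\begin{proof}
Mode $k$ contributes $\frac12\Delta_k^2-\frac12(\Delta_k+\sqrt{\lambda_k}x_k)^2$ to $U(x)$. This is at most $\frac12\Delta_k^2$, and also at most $\sqrt{\lambda_k}|\Delta_kx_k|$. For every integer $j\ge0$ we get
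\begin{equation}\label{eq:split}
U(x)\le\frac12\sum_{k\le j}\Delta_k^2+|x|\Big(\sum_{k>j}\lambda_k\Delta_k^2\Big)^{1/2}.
\end{equation}
Thus $\psi(r)\lesssim j^{\alpha s}+r(1+j)^{-\alpha(1-s)/2}$. The choice $j=\lfloor r^{2/(\alpha(1+s))}\rfloor$ gives $\psi\lesssim\psi_p$.

Fitting the first $j\le n$ modes exactly takes a radius $r_j=(\sum_{k\le j}\Delta_k^2/\lambda_k)^{1/2}\asymp j^{\alpha(1+s)/2}$. It lowers the loss by an amount $\asymp j^{\alpha s}\asymp r_j^p$. Monotonicity between consecutive $r_j$, and concavity below $r_1$, give $\psi\gtrsim\psi_p$ up to $r_n\asymp(n^\alpha)^{1/(2-p)}$.
\end{proof}

\begin{lemma}\label{lem:scale}
Assume \eqref{eq:P}. Let $0<\tau\lesssim T_*$, $u>0$ and $0<\rho\le S=\sqrt{\tau u}$ satisfy $u\le\psi(\rho)\le\psi(S)\le Hu$. Then $S/\rho\lesssim H^{1/p}$. If $H\lesssim1$, then also $S\asymp\varrho(\tau)$.
\end{lemma}
\begin{proof}
The function $S\mapsto S^2/\psi_p(S)=\max(S,S^{2-p})$ is the inverse of $\varrho$. From $S^2/\tau=u\lesssim\psi_p(S)$ we get $S\lesssim\varrho(\tau)\lesssim T_*^{1/(2-p)}$. The lower bound in \eqref{eq:P} therefore applies at $S$, and
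\[
\psi_p(S)\lesssim\psi(S)\le Hu\lesssim H\psi_p(\rho).
\]
Since $\psi_p(r)/r^p$ is nondecreasing, $(S/\rho)^p\le\psi_p(S)/\psi_p(\rho)\lesssim H$. If $H\lesssim1$, then $\psi_p(S)\asymp u=S^2/\tau$, so $S\asymp\varrho(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}(a) and (c)}
For (a), apply Lemma~\ref{lem:scale} to \eqref{eq:rev} with $\tau=\kappa T/\eps$ and $\rho=\sqrt\kappa D$. This gives $\cI=\eps(S/\rho)^2\lesssim H^{2/p}$, and $H\le3\sqrt\kappa/\eps$.

For (c) we have $\delta\ge1$. Taking $j=\lceil r^{2/\alpha}\rceil$ in \eqref{eq:split} gives $\psi(r)\lesssim\ln(2+r)$. The first mode gives $\psi(r)\gtrsim\min(r,1)$. By \eqref{eq:rev}, $\min(S,1)\lesssim HS^2/(\kappa T)$, so $S\to\infty$ with $T$. If $\sup_{t\le T}\cI(t)\le C$, Theorem~\ref{thm:rev}(b) gives $\psi(S)\ge2^{\lfloor\log_QS\rfloor}\psi(1)$. This contradicts the logarithmic bound once $T$ exceeds a threshold that is independent of $n$ and of the model.\qed

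\subsection{Proof of Theorem~\ref{thm:power}(b)}
We first show that any curve along which the loss decreases steeply enough is a training path.

\begin{lemma}\label{lem:realize}
Let $x(\cdot)$ be a smooth unit-speed curve on a compact interval, starting at $0$. Suppose that $g\ne0$ and $\langle g,\dot x\rangle\ge\sqrt2\,|g|/M$ along it. Then there is a smooth model on $\R^n$, with $f(0)=f_0$ and $\Theta\preceq64M^2K$ everywhere, whose gradient flow from $0$ traverses the curve $x/M$ in finite time, with $\Theta\succeq K$ along the way.
\end{lemma}
\begin{proof}
The curve is embedded, because $U$ increases strictly along it. Extend it slightly at both ends. Put $e=\dot x$ and $\nu=g/|g|$, and let $O$ be the reflection in the hyperplane orthogonal to $e+\nu$. Then $O$ is smooth along the curve, $Oe=-\nu$ and $O\nu=-e$.

A point in a tube of small radius $h$ around the curve is uniquely $x(t)+z$ with $z\perp e(t)$. Define
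\[
\Phi(x(t)+z)=x(t)+z+\chi_1(t)\,\chi_2(|z|/h)\,(O(t)-I)z ,
\]
and let $\Phi$ be the identity outside the tube. Here $\chi_1$ and $\chi_2$ are smooth with values in $[0,1]$. The first equals one on the original interval and vanishes near the ends of the extended one. The second equals one near $0$, vanishes near $1$, and has $|\chi_2'|\le2$. The Jacobian of the coordinate $z$ is $I-ee^\T$ up to an error of order $h$. The terms in which $\chi_1$ or $O$ is differentiated carry a factor $|z|\le h$. So the Jacobian $\Phi'$ has norm at most $1+2(1+2)+o(1)\le8$ for small $h$.

On the original curve, $\Phi(x)=x$ and $\Phi'=ee^\T+O(I-ee^\T)$. Hence $\Phi'^\T\nu=\langle e,\nu\rangle e$, and
\[
\Phi'\Phi'^\T=I+ee^\T-\nu\nu^\T\succeq\Big(1-\sqrt{1-\langle e,\nu\rangle^2}\Big)I\succeq\tfrac12\langle e,\nu\rangle^2I\succeq M^{-2}I .
\]
Take $f(\theta)=f_0+K^{1/2}\Phi(M\theta)$. Both kernel bounds follow. On the curve $x/M$, the field $-\nabla\cL=M\Phi'^\T g=M\langle g,e\rangle e$ is tangent, points forward and does not vanish. The flow therefore traverses this curve.
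\end{proof}

We now construct a long curve with nearby endpoints. We describe it by the residue $f-y=f_0-y+K^{1/2}x$.

\medskip\noindent{\bf Waypoints.} For $j\ge0$, let $b_j$ be the part of $f_0-y$ on the modes $2^{j-1}<k\le2^j$. The eigenvalues on this block are $\asymp2^{-\alpha j}$. Put $m_j=2^{\alpha sj}$ and $E_j=\sum_{k\le j}|b_k|^2$. Then $|b_j|^2\lesssim m_j$ for all $j$, and $|b_j|^2\asymp E_j\asymp m_j$ when $2^j\le n$. For $0\le u\le E_j/4$, define the residue
\[
P(j,u)=\sqrt{E_j-2u}\;\frac{b_j}{|b_j|}+\sum_{k>j}b_k .
\]
Its drop in loss is exactly $u$, and $P(0,0)=f_0-y$.

Fix integers $0\le i<N$, let $n\ge2^{N+1}$, and put $q=m_N/m_i$. Starting from $P(0,0)$, let the index rise one step at a time to $N$ and then fall back to $i$. At each crossing between $j$ and $j+1$, in either direction, increase $u$ by $cm_j/q$. During a rising crossing $u\lesssim cm_j$. During a falling one $u\lesssim cm_N/q=cm_i\le cm_j$. We fix the constant $c>0$ so small that $u\le E_j/4$ throughout every such crossing.

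\medskip\noindent{\bf Arcs.} The two waypoints of a crossing vanish on the blocks below $j$ and agree on the blocks above $j+1$. Their remaining parts lie in the quadrant spanned by $b_j$ and $b_{j+1}$. Each has squared radius $E_{j+1}-2u$, with its own value of $u$. Join them by an arc, parametrized by $[0,1]$, on which the polar angle and the squared radius are affine.

Along this arc the residue moves with speed $\lesssim\sqrt{m_j}$. Using $s<1$ to sum over the higher blocks, we obtain
\[
|\dot x|^2\lesssim2^{\alpha j}m_j,\qquad|g|^2\lesssim\sum_{k\ge j}2^{-\alpha k}m_k\lesssim2^{-\alpha j}m_j,\qquad\langle g,\dot x\rangle=cm_j/q .
\]
Consequently
\begin{equation}\label{eq:cone}
\langle g,\dot x\rangle\gtrsim|g||\dot x|/q .
\end{equation}
Block $N+1$ never changes, so $|g|\ge|K^{1/2}b_{N+1}|>0$ along the whole curve.

At index $N$, block $N-1$ is empty, so $|x|\ge|K^{-1/2}b_{N-1}|\gtrsim m_N^{1/p}$. At the end, the residue has changed only on the blocks up to $i$, by a vector of norm at most $2\sqrt{E_i}$. There $|x|\lesssim m_i^{1/p}$. The length of the curve is thus $\gtrsim q^{1/p}$ times the distance between its endpoints.

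\medskip\noindent{\bf Conclusion.} Extend the first and last arcs slightly, convolve the curve with a narrow smooth probability density, and translate it to start at $0$. The points move arbitrarily little, and each new velocity is an average of nearby old ones. Since $g$ is continuous and nonzero, and \eqref{eq:cone} defines a convex cone of velocities, the new velocity is nonzero and \eqref{eq:cone} persists with half the constant. The bounds on $|x|$, $|g|$ and the final value of $u$ persist as well.

After reparametrizing by arc length, Lemma~\ref{lem:realize} applies with $M\asymp q$. It gives a run of distortion at most $64M^2$ with $(\Lambda/D)^2\gtrsim q^{2/p}$. For large $\kappa$, choose $N-i$ maximal subject to $64M^2\le\kappa$. Then $q^2\asymp\kappa$, and \eqref{eq:SL} gives $\cI\ge(\Lambda/D)^2\gtrsim\kappa^{1/p}$.

The duration satisfies $T\ge\Lambda^2/u\gtrsim m_N^{2/p}/(q^2m_i)$, which exceeds $T_0$ if $i$ is large. It also satisfies $T\le u/\min|g|^2$, which is bounded independently of $n$. Thus $\kappa T\le n^\alpha$ for large $n$. For bounded $\kappa$, the linear model proves the claim, since $\Lambda\ge D$.\qed

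\section{Derivation of the results on depth}\label{app:depth}

\subsection{Proof of Theorem~\ref{thm:depth}}
Use $\tau$ as the time variable and denote its derivatives by primes. By \eqref{eq:G1}, $x'=Ag$ with $A=w^{2-2L}K^{-1/2}\Theta K^{-1/2}$ and $I\preceq A\preceq BI$. Hence $u'=\langle g,Ag\rangle$. Together with $|\dot\theta|^2=\dot u$, this gives
\[
|g|^2\le u'\le|x'|^2\le Bu',\qquad|\theta'|^2=w^{2-2L}u'\le w^{2-2L}|x'|^2 .
\]

\noindent{\bf Output space.} Let $m(\tau)=\int_0^\tau|x'|$ and $S=\sqrt{B\tau u}$. By Cauchy--Schwarz, $|x(\xi)|\le m(\tau)\le S$ for all $\xi\le\tau$. At some $\xi\le\tau$ we have $|g|^2\le u/\tau$. Then \eqref{eq:key} gives
\[
u\le\psi(|x(\tau)|)\le\psi(S)\le(1+2\sqrt B)\,u .
\]
Lemma~\ref{lem:scale}, with $B\tau$ in place of $\tau$, yields
\begin{equation}\label{eq:out}
|x(\tau)|\asymp m(\tau)\asymp\sqrt{\tau u}\asymp\varrho(\tau).
\end{equation}
The same holds at every earlier clock time.

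\medskip\noindent{\bf Weight space.} By \eqref{eq:G2} and \eqref{eq:out}, $w^L\gtrsim\sigma^L+|x|\asymp\sigma^L+m\asymp\omega^L$. Therefore
\[
\Lambda\lesssim\int_0^m(\sigma^L+z)^{1/L-1}dz=L\big[(\sigma^L+m)^{1/L}-\sigma\big]\le\frac{Lm}{(\sigma^L+m)^{1-1/L}}\asymp\frac{\varrho}{\omega^{L-1}} .
\]
The right side is at most $\omega$. So $w\le B(\sigma+\Lambda)\lesssim\omega$, and hence $w\asymp\omega$. The last condition of \eqref{eq:G2} now gives $D\gtrsim\varrho/\omega^{L-1}$. We conclude that
\[
D\asymp\Lambda\asymp\frac{\varrho}{\omega^{L-1}},\qquad u\asymp\frac{\varrho^2}{\tau},\qquad T\asymp\int_0^\tau\omega(\xi)^{2-2L}d\xi .
\]
Inserting these in $\cI=Tu/D^2$ proves \eqref{eq:depth}.

\medskip\noindent{\bf Warm start.} We have $D\asymp\varrho^{1/L}\,[\varrho/(\sigma^L+\varrho)]^{1-1/L}$, and the bracket increases with $\varrho$. Since $\varrho(c\tau)\le\sqrt c\,\varrho(\tau)$, it follows that $D(c\tau)\lesssim c^{1/(2L)}D(\tau)$. Fix $c$ so that $D(c\tau)\le D(\tau)/2$. The final part of the run then has displacement at least $D(\tau)/2$, drop in loss at most $u$, and duration $\lesssim\tau\,\omega(\tau)^{2-2L}$. Its inefficiency is $\lesssim\tau u\,\omega^{2-2L}/D^2\asymp1$.\qed

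\subsection{Proof of Proposition~\ref{prop:nets}}
An absolutely continuous function has zero derivative at almost every point of its zero set. Applying this to the preactivations, layer by layer, gives $\dot f=J\dot\theta$ for almost every $t$, whatever slopes are chosen at the kinks. The identities used above therefore hold for these networks.

\medskip\noindent{\bf Size of the layers.} We use the conservation laws of \cite{ACH,DHL}. Since $\phi(z)$ equals $z$ times its slope, $\langle W_i,\partial f_k/\partial W_i\rangle=f_k$ for every layer $i$ and sample $k$. All the $\|W_i\|_F^2$ thus change at the same rate $-2\langle f,\nabla\ell\rangle$. In particular
\[
\|W_1\|_F^2\le w^2-\tfrac34\sigma^2,\qquad\tfrac{\sqrt3}{2}\sigma\le w\le\sigma+D .
\]
In case (a), $\|W_i\|_F=w$ for all $i\ge2$. In case (b), the gradient formula gives $\dot W_iW_i^\T=W_{i+1}^\T\dot W_{i+1}$, so $W_iW_i^\T-W_{i+1}^\T W_{i+1}$ is conserved. The initialization then gives
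\begin{equation}\label{eq:bal}
0\preceq W_iW_i^\T-W_{i+1}^\T W_{i+1}\preceq\sigma^2I\qquad(1<i<L).
\end{equation}
In both cases, $\|W_1\|_F$ and the operator norms of the other layers are $\lesssim w(t)$, both at time $t$ and at time $0$.

\medskip\noindent{\bf Upper bounds.} Measure matrices with $n$ rows in the norm $\|Z\|_K=\|K^{-1/2}Z\|_F$. Then $\|XW_1^\T\|_K\lesssim\|W_1\|_F$ and $\|ZW_i^\T\|_K\le\|Z\|_K\|W_i\|$. The map $\phi$, and entrywise multiplication by its slopes, are 1-Lipschitz in this norm. This is because $K$ is diagonal in case (a) and $\phi$ is the identity in case (b).

The outputs at times $0$ and $t$ therefore have norm $\lesssim w^L$, so $|x|\lesssim w^L$. Changing one layer at a time gives $|x|\lesssim w^{L-1}D$. The same estimate for infinitesimal changes gives $\|K^{-1/2}J\|\lesssim w^{L-1}$. This proves \eqref{eq:G2} and the upper bound in \eqref{eq:G1}.

\medskip\noindent{\bf Lower bound.} Put $v_i=(W_L\cdots W_i)^\T$ and $v_{L+1}=1$. The first layer contributes $\sum_j(v_2)_j^2\,S_jGS_j$ to $\Theta$, where $S_j$ is diagonal with entries in $[a^{L-1},1]$. In case (a), $S_jGS_j\succeq S_jG_0S_j\succeq K$. In case (b), $S_jGS_j=K$. Thus $\Theta\succeq|v_2|^2K$.

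In case (a), $|v_2|=w^{L-1}$. In case (b), \eqref{eq:bal} and $\langle v_{i+2},W_{i+1}v_{i+1}\rangle=|v_{i+1}|^2$ give, for $1<i<L$,
\[
|v_i|=|W_i^\T v_{i+1}|\ge|W_{i+1}v_{i+1}|\ge|v_{i+1}|^2/|v_{i+2}| .
\]
By downward induction, $|v_i|/|v_{i+1}|\ge|v_L|=w$. Hence $|v_2|\ge w^{L-1}$.\qed

\section{Derivation of the Langevin result}\label{app:lang}
By Theorem~\ref{thm:power}(a), it suffices to show that the free-energy profile $\psi$ satisfies \eqref{eq:P} with $p=2s/(1+s)$ and $T_*=\min(n^\alpha,1/\gamma)\asymp(\lambda_n+\gamma)^{-1}$.

For the upper bound, note that $\pi_0$ minimizes $F(\pi)-\int\cL\,d\pi$. For an optimal coupling $(\theta,\theta')$ of $\pi_0$ and $\pi$, this gives
\[
F(\pi_0)-F(\pi)\le\mathbb E\,[\cL(\theta)-\cL(\theta')].
\]
Apply \eqref{eq:split} to the random residue $f(\theta)-y$ and to $x=K^{-1/2}J(\theta'-\theta)$, which has $|x|\le|\theta'-\theta|$. Take expectations and use Cauchy--Schwarz. The result is the same bound with $|x|$ replaced by $W(\pi_0,\pi)$ and $\Delta_k^2$ replaced by $\Delta_k^2+\lambda_k/(\beta\gamma)\lesssim\Delta_k^2$. As in Lemma~\ref{lem:profile}, $\psi\lesssim\psi_p$.

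For the lower bound, translate $\pi_0$ by $J^\T K^{-1/2}x$, a vector of norm $|x|$. The entropy is unchanged, and $F$ drops by exactly $U(x)-\gamma|x|^2/2$. By Lemma~\ref{lem:profile}, there is a constant $c_1>0$ with $\psi(r)\ge c_1\psi_p(r)-\gamma r^2/2$ for $r\le T_*^{1/(2-p)}$. Put $c=\min(1,c_1)$. For $r\le cT_*^{1/(2-p)}$,
\[
\gamma r^2/\psi_p(r)=\gamma\max(r,r^{2-p})\le c\gamma T_*\le c_1 .
\]
Hence $\psi\ge c_1\psi_p/2$ in this range. Since $\psi$ is nondecreasing, \eqref{eq:P} follows.\qed

\end{document}
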